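# THE OSGOOD CONDITION FOR IMPLICIT VARIATIONAL-LIKE INCLUSIONS WITH GENERAL (H, η)-MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the inclusion $0\in S(x,y)+T(\psi(x))$, $y\in M(x)$, in arbitrary real Banach spaces, where $T$ is general $(H,\eta)$-monotone and $H$ is only continuous. Under strong monotonicity and accretivity assumptions, with $\eta$ Lipschitz and a sharp bound on the Lipschitz coupling through $M$, it suffices that $S(\cdot,y)$ satisfy Osgood's condition at each point. In this class the condition is exact: for every concave modulus $\omega$ with $\int_0^1dt/\omega(t)<\infty$ we construct an unsolvable problem in $\ell_2$ in which $H$, $T$ and $S$ have modulus $\omega$.

*2020 Mathematics Subject Classification.* Primary 47H05; Secondary 47J22, 49J40.

*Key words and phrases.* General $(H,\eta)$-monotone operator, variational-like inclusion, Osgood condition, method of continuity.

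## 1. Introduction

Variational inclusions give a common form to variational inequalities, complementarity problems and nonlinear equations. In their variational-like version, monotonicity is measured against a kernel $\eta(x,y)$ in place of $x-y$. Fang, Huang and Thompson [6] studied $(H,\eta)$-monotone operators in Hilbert spaces, and Xia and Huang [18] studied general $H$-monotone operators in Banach spaces. Alimohammady and Roohi [1, Theorem 4.7] combined the two notions and solved an implicit inclusion in 2-uniformly smooth spaces, for Lipschitz data whose constants make a resolvent iteration contractive. Later work includes [2, 7, 16]. As far as we know, the existence theorems obtained by this technique all require a Lipschitz single-valued term.

For ordinary monotone operators in Hilbert space, continuity of that term is enough, by the theorems of Minty and Rockafellar [10, 14]. We determine what is needed for a general kernel when $H$ is only continuous. The answer is the condition of Osgood [13] from the theory of differential equations. Its necessity for the existence of solutions of differential equations in many infinite-dimensional spaces was proved by Shkarin [17]. Our question is also related to Nirenberg's problem on the surjectivity of expansive maps. For that problem see the positive result of Chang and Li [4] for differentiable maps, and the counterexamples of Morel and Steinlein [11] and of Ives and Preiss [8]. Here a counterexample must be a whole line segment of uniformly expansive maps which starts at a bijection and has a prescribed modulus of continuity.

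Section 2 contains the definitions and two classical results. In Section 3 we prove a method of continuity under a pointwise Osgood condition and deduce a sum theorem for general $(H,\eta)$-monotone operators. We then show that the method fails in $\ell_2$ for every concave modulus that violates Osgood's condition. In Section 4 we prove the existence theorem (Theorem 4.5), which contains [1, Theorem 4.7], and characterize the concave moduli for which it holds (Theorem 4.6).

## 2. Preliminaries

Throughout, $X\neq\{0\}$ is a real Banach space with dual $X^*$, and Hilbert spaces are identified with their duals. A set-valued map is identified with its graph and may have empty values. It is *onto* if its range is the whole target space. The Hausdorff distance, with values in $[0,\infty]$, is denoted by $D$. As in [1], $\eta:X\times X\to X$ is called *$\gamma$-Lipschitz*, where $\gamma>0$, if $\|\eta(x,y)\|\le\gamma\|x-y\|$ for all $x,y$.

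**Definition 2.1.** Let $\nu\ge0$. A single-valued or set-valued map $B:X\multimap X^*$ is *$\nu$-strongly $\eta$-monotone* if
$$\langle b-b',\eta(x,x')\rangle\ge\nu\|x-x'\|^2\qquad\text{for all }(x,b),(x',b')\in B .$$
When $\nu=0$, we say that $B$ is *$\eta$-monotone*.

If $\nu>0$ and $\eta$ is $\gamma$-Lipschitz, then
$$\|x-x'\|\le\frac{\gamma}{\nu}\|b-b'\|\qquad\text{for all }(x,b),(x',b')\in B. \tag{2.1}$$
By completeness, a map with closed graph that satisfies an inequality of the form (2.1) has closed range.

**Definition 2.2.** Let $A$ be a mapping from $X$ into a Banach space, and put
$$\omega_A(x,t)=\sup\{\|A(x')-A(x)\|:\|x'-x\|\le t\}\in[0,\infty].$$

(a) $A$ is *Osgood continuous* if $\int_0^\varepsilon dt/\omega_A(x,t)=\infty$ for every $x\in X$ and every $\varepsilon>0$. Here $1/0=\infty$ and $1/\infty=0$.

(b) A *concave modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,1]$ with $\omega(0)=0<\omega(1)$. We say that $A$ *has modulus* $\omega$ if $\|A(x)-A(x')\|\le\omega(\|x-x'\|)$ whenever $\|x-x'\|\le1$.

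Osgood continuous maps are continuous, and no uniformity in $x$ is required in (a). Examples are locally Lipschitz maps, Fréchet differentiable maps, and maps with $\omega_A(x,t)=O(t\log(1/t))$ as $t\to0$ for each $x$.

**Definition 2.3.** Let $k>0$. A mapping $\psi:X\to X$ is *$k$-strongly accretive* if for all $x,y$ some $j\in J(x-y)$ satisfies $\langle j,\psi(x)-\psi(y)\rangle\ge k\|x-y\|^2$. Here $J$ is the normalized duality mapping.

**Proposition 2.4** ([5, Theorem 13.1]). *A continuous $k$-strongly accretive mapping $\psi:X\to X$ is bijective, and $\psi^{-1}$ is $1/k$-Lipschitz.*

Schoenberg [15] proved the following. If $g(s)=\int_0^\infty(1-e^{-\zeta s})\,d\mu(\zeta)$ is finite, where $\mu$ is a nonzero positive measure on $(0,\infty)$, then a separable Hilbert space with the metric $g(\|x-y\|^2)^{1/2}$ embeds isometrically in a Hilbert space. From now on we fix
$$g(s)=\frac{s}{1+\sqrt s}=\frac1\pi\int_0^\infty\frac{s}{s+\rho}\,\frac{\sqrt\rho}{1+\rho}\,d\rho .$$
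Since $s/(s+\rho)=\int_0^\infty(1-e^{-\zeta s})\rho e^{-\rho\zeta}\,d\zeta$, this function is concave and has the required form.

**Proposition 2.5** ([15]). *For every separable Hilbert space $E$ there is a mapping $\Sigma$ from $E$ into a separable Hilbert space such that*
$$\Sigma(0)=0,\qquad\|\Sigma(x)-\Sigma(y)\|^2=g(\|x-y\|^2). \tag{2.2}$$

By polarization, (2.2) determines all the inner products $\langle\Sigma(x),\Sigma(y)\rangle$.

## 3. Perturbations of general (H, η)-monotone operators

**Definition 3.1** ([1]). Let $H:X\to X^*$. An $\eta$-monotone map $T:X\multimap X^*$ is *general $(H,\eta)$-monotone* if $H+\lambda T$ is onto for every $\lambda>0$. If $T$ is also $\beta$-strongly $\eta$-monotone, it is *general $\beta$-strongly $(H,\eta)$-monotone*.

For Lipschitz $A$, the next theorem is the classical method of continuity. Our proof follows a ball missed by the range backwards in the parameter.

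**Theorem 3.2.** *Let $Z$ be a Banach space, let $B:X\multimap Z$ be onto with closed graph, and let $A:X\to Z$ be Osgood continuous. Suppose there is $K>0$ such that*
$$\|x-x'\|\le K\|b-b'+t(A(x)-A(x'))\| \tag{3.1}$$
*for all $(x,b),(x',b')\in B$ and $t\in[0,1]$. Then $B+A$ is onto.*

*Proof.* For $z=(x,b)\in B$ put $P_tz=b+tA(x)$, and let $Z_t=P_t(B)$. Then $Z_0=Z$. The set $Z_1$ is closed, by (3.1) and the continuity of $A$. Suppose that $u_0\notin Z_1$, and put $E_n=2^{-n}\operatorname{dist}(u_0,Z_1)>0$.

We construct numbers $1=t_0\ge t_1\ge\dots>0$, points $u_n\in Z$ and points $z_n=(x_n,b_n)\in B$ such that
$$\operatorname{dist}(u_n,Z_{t_n})=E_n,\qquad\|P_{t_n}z_n-u_n\|\le2E_n .$$
The choice of $z_0$ is clear. Given $t_n,u_n,z_n$, put
$$\omega_n=\omega_A(x_n,3KE_n),\qquad h_n=\min\Big\{t_n,\frac{E_n}{2\omega_n}\Big\},\qquad t_{n+1}=t_n-h_n,\qquad u'=u_n-h_nA(x_n).$$
Then $\|P_{t_{n+1}}z_n-u'\|=\|P_{t_n}z_n-u_n\|\le2E_n$.

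If some $z=(x,b)\in B$ satisfied $\|P_{t_{n+1}}z-u'\|<E_n/2$, then (3.1) would give $\|x-x_n\|\le3KE_n$. It would follow that
$$\|P_{t_n}z-u_n\|\le\|P_{t_{n+1}}z-u'\|+h_n\|A(x)-A(x_n)\|<E_n,$$
which is impossible. Hence $\operatorname{dist}(u',Z_{t_{n+1}})\ge E_{n+1}>0$. Since $Z_0=Z$, this forces $t_{n+1}>0$, and therefore $h_n=E_n/(2\omega_n)$.

On the segment from $u'$ to $P_{t_{n+1}}z_n$ choose $u_{n+1}$ at distance exactly $E_{n+1}$ from $Z_{t_{n+1}}$. Then choose $z_{n+1}\in B$ with $\|P_{t_{n+1}}z_{n+1}-u_{n+1}\|\le2E_{n+1}$. This completes the construction, and (3.1) gives $\|x_{n+1}-x_n\|\le3KE_n$.

Thus $x_n$ converges to some $\bar x$, and $\|x_n-\bar x\|\le6KE_n$. With $\rho_n=9KE_n$ we have $\omega_n\le2\omega_A(\bar x,\rho_n)$. Consequently
$$1\ge\sum_{n\ge0}h_n\ge\frac1{36K}\sum_{n\ge0}\frac{\rho_n}{\omega_A(\bar x,\rho_n)}\ge\frac1{36K}\int_0^{2\rho_0}\frac{dt}{\omega_A(\bar x,t)}=\infty,$$
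a contradiction. ∎

**Theorem 3.3.** *Let $\eta$ be $\gamma$-Lipschitz, and let $r,\beta,\nu\ge0$ satisfy $r+\min\{\beta,\nu\}>0$. Let $H:X\to X^*$ be continuous and $r$-strongly $\eta$-monotone, and let $T$ be general $\beta$-strongly $(H,\eta)$-monotone. Suppose that $A:X\to X^*$ is Osgood continuous and that $T+A$ is $\nu$-strongly $\eta$-monotone. Then:*

(a) *$T+A$ is general $(H,\eta)$-monotone.*

(b) *If $\nu>0$, then $(T+A)^{-1}$ is a single-valued $\gamma/\nu$-Lipschitz mapping defined on all of $X^*$.*

*Proof.* The map $H+T$ is onto and $(r+\beta)$-strongly $\eta$-monotone. By (2.1) its inverse is a Lipschitz mapping on $X^*$, so its graph is closed. Since $H$ and $A$ are continuous, the graphs of $T$, $T+A$ and $\mu H+T$ $(\mu>0)$ are closed too.

(a) Fix $\mu>0$. The map $B=\mu H+T$ is onto. For $(x,b)\in T$ and $t\in[0,1]$,
$$\mu H(x)+b+tA(x)=\mu H(x)+(1-t)b+t(b+A(x)).$$
So $B+tA$ is strongly $\eta$-monotone with the constant $\mu r+\min\{\beta,\nu\}>0$. By (2.1) and Theorem 3.2, $\mu H+T+A$ is onto. Taking $\mu=1/\lambda$ proves (a).

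(b) The range of $T+A$ is nonempty and closed. In view of (2.1), it suffices to prove that it is open. Let $(x_0,b_0)\in T+A$. Choose $\rho>0$ such that $H$ is bounded on the closed ball of radius $2\rho$ about $x_0$, and let $\|u-b_0\|\le\nu\rho/\gamma$.

By (a), $u=\mu H(x_\mu)+b_\mu$ for some $(x_\mu,b_\mu)\in T+A$. Applying (2.1) to $\mu H+T+A$ gives
$$\|x_\mu-x_0\|\le\frac\gamma\nu\|u-b_0-\mu H(x_0)\|\le2\rho$$
for small $\mu$. Hence $b_\mu\to u$ as $\mu\to0$, and $u$ belongs to the range of $T+A$. ∎

The rest of this section shows that Osgood's condition cannot be weakened. The building block is a nonlinear analogue of the unilateral shift. The use of a shift to remove fixed points in Hilbert space goes back to Kakutani [9].

**Lemma 3.4.** *There are a separable Hilbert space $Y$, an infinite-dimensional closed subspace $Y_1\subset Y$ and a mapping $\Gamma:Y\to Y_1^\perp$ with $\Gamma(0)=0$ such that the following hold for all $x,y\in Y$, where $d=\|x-y\|$.*

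(a) $\|\Gamma(x)-\Gamma(y)\|^2=d^2/(1+d)$.

(b) *If $0<d\le1$, there is an orthogonal projection $Q$ vanishing on $Y_1$ such that*
$$\|Q(x-y)\|\le\frac d8,\qquad\|Q(\Gamma(x)-\Gamma(y))\|^2\ge\frac{\|Q(x-y)\|^2}{1+d}+2^{-10}d^3 .$$

*Proof.* Start with $Y_0=\{0\}$, $Y_1=\ell_2$ and $\Gamma(0)=0$. Suppose that $\Gamma$ is defined on $Y_{n-1}\subset Y_n$, satisfies (2.2) there, and that $Y_n=Y_1\oplus\overline{\operatorname{span}}\,\Gamma(Y_{n-1})$. All direct sums here are orthogonal.

Take $\Sigma$ from Proposition 2.5 for $E=Y_n$, and put $Y_{n+1}=Y_1\oplus\overline{\operatorname{span}}\,\Sigma(Y_n)$. The assignment $\Gamma(x)\mapsto\Sigma(x)$, $x\in Y_{n-1}$, preserves inner products. Together with the identity of $Y_1$, it embeds $Y_n$ linearly and isometrically in $Y_{n+1}$. After this identification, $\Sigma$ extends $\Gamma$ to $Y_n$.

Let $Y$ be the completion of $\bigcup_nY_n$, and extend $\Gamma$ by continuity. Then (a) holds, $\Gamma(Y)\perp Y_1$, and
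$$Y_{n+1}=Y_1\oplus\overline{\operatorname{span}}\,\Gamma(Y_n)\qquad(n\ge0). \tag{3.2}$$

To prove (b), let $Q_n$ be the orthogonal projection onto $Y_n^\perp$. The quantity $\|Q_nx\|^2+\|Q_ny\|^2$ is at least $d^2/2$ for $n=0$, and it tends to $0$. So there are $n\ge0$ and a convex combination $W$ of $Q_n$ and $Q_{n+1}$ such that $m_x=\langle Wx,x\rangle$ and $m_y=\langle Wy,y\rangle$ satisfy
$$m:=m_x+m_y=d^2/128 .$$
Put $Q=Q_{n+1}$ and $q=\|W^{1/2}(x-y)\|$. Then $Q\le W\le I$, the operator $W$ vanishes on $Y_n$, and
$$\|Q(x-y)\|^2\le q^2\le2m=d^2/64 .$$

Let $E$ be the Hilbert sum of copies of $Y$ indexed by $0,1,2,\dots$. For $i\ge1$ let $U_iz\in E$ have entry $(I-W)^{1/2}z$ in place $0$, entry $W^{1/2}z$ in place $i$, and zeros elsewhere. The maps $U_i$ are linear isometries, and they agree on $Y_n$. For $i\ne j$,
$$\|U_ix-U_jy\|^2=d^2-q^2+m,\qquad\|U_ix-U_jx\|^2=2m_x,\qquad\|U_iy-U_jy\|^2=2m_y .$$
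Take $\Sigma$ from Proposition 2.5 for this $E$, and put $\Delta_i=\Sigma(U_ix)-\Sigma(U_iy)$. By polarization, for $i\neq j$,
$$\langle\Delta_i,\Delta_j\rangle=\chi:=g(d^2-q^2+m)-\tfrac12g(2m_x)-\tfrac12g(2m_y).$$
Hence $\|N^{-1}\sum_{i=1}^N\Delta_i\|^2\to\chi$ as $N\to\infty$.

Write $\Delta=\Gamma(x)-\Gamma(y)$. For a finite sum $w=\sum_lc_l\Gamma(z_l)$ with $z_l\in Y_n$, the vector $\tilde w=\sum_lc_l\Sigma(U_iz_l)$ does not depend on $i$. Both $\Gamma$ and $\Sigma\circ U_i$ satisfy (2.2). Therefore $\|\tilde w\|=\|w\|$ and $\langle\Delta_i,\tilde w\rangle=\langle\Delta,w\rangle$ for every $i$. Averaging over $i$ gives $\langle\Delta,w\rangle^2\le\chi\|w\|^2$. By (3.2), and since $\Delta\perp Y_1$, we get $\|(I-Q)\Delta\|^2\le\chi$.

The function $g$ is concave, and $g(s)\ge s(1-d/8)$ for $0\le s\le2m$. Thus
$$\|Q\Delta\|^2\ge g(d^2)-\chi\ge g'(d^2)(q^2-m)+m(1-d/8).$$
Now $g'(d^2)=\frac1{1+d}-\frac d{2(1+d)^2}$ and $q^2-m\le m$. Since $d\le1$, we obtain
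$$\|Q\Delta\|^2\ge\frac{q^2}{1+d}+m\Big(\frac d{2(1+d)}-\frac d8\Big)\ge\frac{q^2}{1+d}+\frac{md}8 .$$
This proves (b). ∎

For $R>0$ put $\Gamma_R(x)=R\,\Gamma(x/R)$. Then
$$\|\Gamma_R(x)-\Gamma_R(y)\|^2\le\min\{\|x-y\|^2,\ R\|x-y\|\}. \tag{3.3}$$

**Lemma 3.5.** *Let $R>0$, $|a|\le1/4$, $x,y\in Y$ and $v\in Y_1$. Put*
$$d=\|x-y\|,\qquad e=\|x-y+(1+a)(\Gamma_R(x)-\Gamma_R(y))+v\| .$$

(a) *We have $|a|d\le2^{14}e+6\sqrt{|a|}\,\|v\|$.*

(b) *If $|a|\le\varepsilon\le1/4$ and $d\ge5\varepsilon R$, then $\varepsilon d\le2^{14}e+6\sqrt\varepsilon\,\|v\|$.*

(c) *If $a>0$ and $\|v\|\le a^{3/2}R/6$, then $\sqrt a\,\|v\|\le2^{14}e$.*

*Proof.* By scaling we may take $R=1$. Put $b=(1+a)^2-1$. Since $v\perp\Gamma(Y)$, Lemma 3.4(a) gives
$$\Big|\,d-\Big(\frac{1+b}{1+d}\,d^2+\|v\|^2\Big)^{1/2}\Big|\le e. \tag{3.4}$$
We first note that, for $0\le\rho\le1$,
$$\frac{1+b}{1+d}\le1-\rho\quad\Longrightarrow\quad\rho d\le2e+\sqrt\rho\,\|v\|. \tag{3.5}$$
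This is clear if $d\le e$. Otherwise (3.4) gives $(d-e)^2\le(1-\rho)d^2+\|v\|^2$. Hence $(\rho d)^2\le2e\rho d+\rho\|v\|^2$, which implies the conclusion.

For $a\le0$, (a) follows from (3.5) with $\rho=|a|$. Part (b) follows with $\rho=\varepsilon$, because $(1+\varepsilon)^2\le(1-\varepsilon)(1+5\varepsilon)$. It remains to prove (a) and (c) for $a>0$. Then $2a\le b\le9/16$.

*Case 1: $d\ge33b/32$.* Here $(d-b)/(1+d)\ge b/64\ge a/32$. So (3.5) gives
$$ad\le64e+6\sqrt a\,\|v\|,$$
which proves (a). Under the hypothesis of (c), this inequality and $d\ge2a$ give $2a^2\le64e+a^2$. Hence $\sqrt a\,\|v\|\le a^2\le64e$.

*Case 2: $d<33b/32$.* We claim that
$$bd\le2^{13}e. \tag{3.6}$$
If $d\le b/2$, then $(1+b)/(1+d)\ge1+b/3\ge(1+b/8)^2$, and (3.4) gives $e\ge bd/8$.

If $d>b/2$, then $0<d<1$, and we take $Q$ from Lemma 3.4(b). Put $q=\|Q(x-y)\|$ and $q'=(1+a)\|Q(\Gamma(x)-\Gamma(y))\|$. Since $(1+b)/(1+d)\ge1-d/32$ and $q\le d/8$,
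$$q'^2-q^2\ge2^{-10}d^3-\frac d{32}\,q^2\ge2^{-11}d^3 .$$
Also $q+q'\le2d$ and $Qv=0$. Therefore $e\ge q'-q\ge2^{-12}d^2\ge2^{-13}bd$. This proves (3.6), and hence (a).

Finally, $1-\frac{1+b}{1+d}\le b$, so (3.4) gives $\|v\|^2\le bd^2+2de+e^2$. Thus $\sqrt b\,\|v\|\le bd+e\le2^{14}e$, which proves (c). ∎

**Theorem 3.6.** *Let $\omega$ be a concave modulus with $\int_0^1dt/\omega(t)<\infty$. There are $c>0$ and mappings $F_0,F_1:\ell_2\to\ell_2$, both with modulus $\omega$, such that $F_t=(1-t)F_0+tF_1$ has the following properties.*

(a) *$\|F_t(x)-F_t(x')\|\ge c\|x-x'\|$ for all $x,x'\in\ell_2$ and all $t\in[0,1]$.*

(b) *$F_0$ is bijective.*

(c) *$F_{1/2}$ is not onto.*

*Proof.* We couple a sequence of blocks $I+(1+a_j)\Gamma_{R_j}$. The coefficients $a_j$ pass through zero at different values of the parameter. While $a_j$ is near zero, Lemma 3.5(a) is too weak to control the $j$th block, and we use the next block and Lemma 3.5(c) instead.

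*Step 1. The construction.* The numbers $\alpha_j=2^{-j}/\omega(2^{-j})$, $j\ge1$, are nonincreasing by concavity and summable by hypothesis. Put
$$\varepsilon_j=c_0\max_{1\le i\le j}(3/4)^{j-i}\alpha_i .$$
This sequence is summable, and we choose $c_0>0$ so that $\sum_j\varepsilon_j=1/16$. We have
$$\varepsilon_j\ge c_0\alpha_j,\qquad\tfrac34\varepsilon_j\le\varepsilon_{j+1}\le\varepsilon_j .$$
Define
$$R_j=2^{-j}/\varepsilon_j,\qquad s_j=\varepsilon_j+2\sum_{i>j}\varepsilon_i .$$
Then $\varepsilon_j<s_j<1/8$ and $s_j-s_{j+1}=\varepsilon_j+\varepsilon_{j+1}$. Consecutive terms of $(R_j/\varepsilon_j)$ have ratio at most $8/9$, so
$$\sum_{j>N}R_j/\varepsilon_j\le8\cdot2^{-N}\varepsilon_N^{-2}\qquad(N\ge1). \tag{3.7}$$

Let $\mathcal H$ be the Hilbert sum of copies of $Y$ indexed by $j\ge1$. It is isometric to $\ell_2$. Fix a linear isometry $V:Y\to Y_1$. For a sequence $\mathbf a=(a_j)$ in $[-1/4,1/4]$, define $\Phi_{\mathbf a}:\mathcal H\to\mathcal H$ by
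$$\Phi_{\mathbf a}(u)_j=u_j+(1+a_j)\Gamma_{R_j}(u_j)+\frac{\sqrt{\varepsilon_j}}{60}\,Vu_{j-1},\qquad u_0=0 .$$
This is well defined by (3.3). Write $\Phi$ for this map when $a_j=-\varepsilon_j$. Write $f_s$ for it when $a_j=s-s_j$, where $0\le s\le1/4$.

For two points $u,u'$ we use the notation
$$d_j=\|u_j-u_j'\|,\qquad h_j=\|\Gamma_{R_j}(u_j)-\Gamma_{R_j}(u_j')\|,\qquad e_j=\|\Phi_{\mathbf a}(u)_j-\Phi_{\mathbf a}(u')_j\| .$$
Terms with index $0$ are zero. Lemma 3.5 applies to the $j$th coordinate, with a vector $v_j\in Y_1$ of norm $\sqrt{\varepsilon_j}\,d_{j-1}/60$.

*Step 2. The maps $\Phi$ and $f_0$ are bijective.* Both have $a_j\le-\varepsilon_j$ for all $j$. Multiplying Lemma 3.5(a) by $\varepsilon_j/|a_j|\le1$ gives
$$\varepsilon_jd_j\le2^{14}e_j+\tfrac12\varepsilon_{j-1}d_{j-1}.$$
Minkowski's inequality, applied to finite sums, yields
$$\Big(\sum_j\varepsilon_j^2d_j^2\Big)^{1/2}\le2^{15}\Big(\sum_je_j^2\Big)^{1/2}. \tag{3.8}$$
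This holds for arbitrary sequences $u,u'$ in $Y$, square summable or not.

Let $z\in\mathcal H$. Each $(1+a_j)\Gamma_{R_j}$ is a strict contraction, so the equations $\Phi_{\mathbf a}(u)_j=z_j$ have unique successive solutions $u_1,u_2,\dots$. Take $u'=0$. By (3.8), the sequence $(\varepsilon_jd_j)$ is bounded. Then (3.3) and (3.7) give $\sum h_j^2\le\sum R_jd_j<\infty$. Finally, $d_j\le\|z_j\|+h_j+\frac12d_{j-1}$, so $u\in\mathcal H$.

*Step 3. For all $s\in[0,1/4]$ and $u,u'\in\mathcal H$,*
$$\|\Phi(u)-\Phi(u')\|\le2^{25}\|f_s(u)-f_s(u')\|. \tag{3.9}$$
Let $a_j=s-s_j$, $w_j=\max\{|a_j|,\varepsilon_j\}$ and $p_j=w_jd_j$. For $j\ge2$ we have $w_j\le3w_{j-1}$. Hence $6\sqrt{w_j}\,\|v_j\|\le p_{j-1}/2$ for all $j\ge1$.

If $|a_j|\ge\varepsilon_j$, we use Lemma 3.5(a). If $|a_j|<\varepsilon_j$ and $d_j\ge5\varepsilon_jR_j$, we use Lemma 3.5(b). In both cases
$$p_j\le2^{14}e_j+\tfrac12p_{j-1}.$$

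In the remaining case, $|a_j|<\varepsilon_j$ and $d_j<5\cdot2^{-j}$. Then $a_{j+1}=a_j+\varepsilon_j+\varepsilon_{j+1}>\varepsilon_{j+1}$, and
$$\|v_{j+1}\|\le\tfrac16\sqrt{\varepsilon_{j+1}}\;2^{-j-1}\le\tfrac16a_{j+1}^{3/2}R_{j+1}.$$
Lemma 3.5(c), applied in coordinate $j+1$, gives $\varepsilon_{j+1}d_j\le60\cdot2^{14}e_{j+1}$. Thus $p_j=\varepsilon_jd_j\le2^{21}e_{j+1}$.

In every case, therefore,
$$p_j\le\tfrac12p_{j-1}+2^{21}(e_j+e_{j+1}).$$
It follows that $(\sum p_j^2)^{1/2}\le2^{23}\|f_s(u)-f_s(u')\|$. The $j$th coordinates of $\Phi(u)-\Phi(u')$ and $f_s(u)-f_s(u')$ differ by a vector of norm $|a_j+\varepsilon_j|h_j\le2p_j$. This proves (3.9).

*Step 4. There is $C>0$ such that, for all $s\in[0,1/4]$,*
$$\|f_s(u)-f_s(u')\|\le C\omega(\ell)\qquad\text{whenever }\ell:=\|\Phi(u)-\Phi(u')\|\le1. \tag{3.10}$$
We may assume that $\ell>0$. Choose $N\ge1$ with $2^{-N}\le\ell\le2^{1-N}$. By (3.3), (3.7) and (3.8) for $\Phi$,
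$$\sum_jh_j^2\le\sum_{j\le N}d_j^2+\sum_{j>N}R_jd_j\le\varepsilon_N^{-2}\big(2^{30}\ell^2+2^{18}\ell\,2^{-N}\big)\le2^{32}\frac{\ell^2}{\varepsilon_N^2}.$$
Moreover $\ell/\varepsilon_N\le2\omega(\ell)/c_0$, and $\ell\le\omega(\ell)/\omega(1)$ by concavity. Since $\|f_s(u)-f_s(u')\|\le\ell+(\sum h_j^2)^{1/2}$, we obtain (3.10).

*Step 5. Conclusion.* Put $F_t=C^{-1}f_{t/4}\circ\Phi^{-1}$ for $0\le t\le1$. This family is affine in $t$. Each $F_t$ has modulus $\omega$ by (3.10). Property (a) follows from (3.9), and (b) from Step 2.

The first coordinate of $f_{1/8}(u)$ is $u_1+(1+\varepsilon_1)\Gamma_{R_1}(u_1)$. Let $v\in Y_1$ satisfy $0<\|v\|\le\varepsilon_1^{3/2}R_1/6$. If this coordinate were equal to $-v$, then Lemma 3.5(c), with $y=0$ and $e=0$, would give $v=0$. So $f_{1/8}$ is not onto, which proves (c). ∎

## 4. Variational inclusion problems

**Problem 4.1** ([1]). Given $\psi:X\to X$, $S:X\times X\to X^*$, $M:X\multimap X$ and a general $(H,\eta)$-monotone operator $T:X\multimap X^*$, find
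$$x\in X\ \text{ and }\ y\in M(x)\quad\text{such that}\quad0\in S(x,y)+T(\psi(x)).$$

We use the following hypotheses, in which $k,\gamma>0$, $\ r,\beta,\xi,\tau\ge0$ and $\sigma\in\mathbb R$.

(a) $\psi$ is continuous and $k$-strongly accretive.

(b) $H$ is continuous and $r$-strongly $\eta$-monotone.

(c) $T$ is general $\beta$-strongly $(H,\eta)$-monotone, and $r+\beta>0$.

(d) $S$ is $\xi$-Lipschitz in the second variable, and for all $x,x',y\in X$,
$$\langle S(x,y)-S(x',y),\eta(\psi(x),\psi(x'))\rangle\ge\sigma\|\psi(x)-\psi(x')\|^2 .$$

(e) $\eta$ is $\gamma$-Lipschitz.

(f) $M$ has nonempty closed values, and $D(M(x),M(x'))\le\tau\|x-x'\|$ for all $x,x'\in X$.

(g) $S(\cdot,y)$ is Osgood continuous for every $y\in X$.

**Lemma 4.2.** *Assume (a)–(e), (g) and $\beta+\sigma>0$. For every $y\in X$ there is exactly one point $x=G(y)$ with $0\in S(x,y)+T(\psi(x))$. The mapping $G$ is Lipschitz with constant $\gamma\xi/(k(\beta+\sigma))$.*

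*Proof.* By Proposition 2.4 we may define $A_y(z)=S(\psi^{-1}(z),y)$, and
$$\omega_{A_y}(\psi(x),t)\le\omega_{S(\cdot,y)}(x,t/k).$$
So $A_y$ is Osgood continuous. The map $T+A_y$ is $(\beta+\sigma)$-strongly $\eta$-monotone. By Theorem 3.3(b), $G(y)=\psi^{-1}\big((T+A_y)^{-1}(0)\big)$ is the unique solution.

Let $x=G(y)$ and $x'=G(y')$. The graph of $T+A_y$ contains both $(\psi(x),0)$ and $(\psi(x'),S(x',y)-S(x',y'))$. By (2.1),
$$k\|x-x'\|\le\|\psi(x)-\psi(x')\|\le\frac{\gamma\xi}{\beta+\sigma}\|y-y'\|.\qquad∎$$

The following implicit scheme uses Nadler's selection rule [12], as does the algorithm of [1].

**Algorithm 4.3.**

Step 1: Take $x_0\in X$ and $y_0\in M(x_0)$, and set $n=1$.

Step 2: Put $x_n=G(y_{n-1})$.

Step 3: Select $y_n\in M(x_n)$ with $\|y_n-y_{n-1}\|\le\frac{n+1}nD(M(x_n),M(x_{n-1}))$.

Step 4: Increase $n$ by one and go to Step 2.

Under (f), Step 3 is always possible. If the Hausdorff distance there is zero, the two closed sets coincide and we take $y_n=y_{n-1}$.

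**Lemma 4.4.** *Assume (a)–(g) and $\beta+\sigma>0$, and put $\theta=\gamma\xi\tau/(k(\beta+\sigma))$. Then for $n\ge1$,*
$$\|x_{n+1}-x_n\|\le(n+1)\theta^n\|x_1-x_0\|,\qquad\|y_n-y_{n-1}\|\le2\tau\|x_n-x_{n-1}\| .$$

*Proof.* Step 3 and (f) give $\|y_n-y_{n-1}\|\le\frac{n+1}n\tau\|x_n-x_{n-1}\|$. Lemma 4.2 then gives $\|x_{n+1}-x_n\|\le\frac{n+1}n\theta\|x_n-x_{n-1}\|$. The first assertion follows by induction. ∎

**Theorem 4.5.** *Let $X$ be any real Banach space, and assume (a)–(g). If*
$$\gamma\xi\tau<k(\beta+\sigma), \tag{4.1}$$
*then Problem 4.1 has a solution, and every sequence $(x_n,y_n)$ generated by Algorithm 4.3 converges in norm to a solution.*

*Proof.* Condition (4.1) gives $\beta+\sigma>0$ and $\theta<1$. By Lemma 4.4, $x_n\to x$ and $y_n\to y$ for some $x,y\in X$. Since
$$\operatorname{dist}(y,M(x))\le\|y-y_n\|+\tau\|x_n-x\|\to0,$$
we have $y\in M(x)$. The continuity of $G$ gives $x=G(y)$, so $(x,y)$ solves Problem 4.1. ∎

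**Theorem 4.6.** *For a concave modulus $\omega$ the following are equivalent.*

(i) $\displaystyle\int_0^1\frac{dt}{\omega(t)}=\infty$.

(ii) *In every real Banach space, Problem 4.1 has a solution whenever (a)–(f) and (4.1) hold and every $S(\cdot,y)$ has modulus $\omega$.*

(iii) *The assertion of (ii) holds for those problems in $X=\ell_2$ which also satisfy the following conditions:*

- *$\psi=I$, $M\equiv\{0\}$ and $r,\beta,\sigma>0$;*
- *$H=T$ is a single-valued homeomorphism of $\ell_2$ with modulus $\omega$;*
- *$\eta$ is continuous, $\eta(x,x')=-\eta(x',x)$ and $\|\eta(x,x')\|=\|x-x'\|$.*

*Proof.* Theorem 4.5 shows that (i) implies (ii), and (ii) clearly implies (iii).

Suppose that (i) fails, and take $F_0,F_1$ and $c$ from Theorem 3.6. For $x\ne x'$, let $p(x,x')$ be the point of least norm on the segment joining $F_0(x)-F_0(x')$ to $F_1(x)-F_1(x')$. It depends continuously on $(x,x')$ and changes sign when $x$ and $x'$ are interchanged. By Theorem 3.6(a), $\|p(x,x')\|\ge c\|x-x'\|$. Define
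$$\eta(x,x')=\|x-x'\|\frac{p(x,x')}{\|p(x,x')\|},\qquad\eta(x,x)=0 .$$
This kernel has the properties listed in (iii). The characterization of nearest points in convex sets gives, for $i=0,1$ and $x\neq x'$,
$$\langle F_i(x)-F_i(x'),\eta(x,x')\rangle\ge\|x-x'\|\,\|p(x,x')\|\ge c\|x-x'\|^2 .$$

Choose $w$ outside the range of $F_0+F_1=2F_{1/2}$, and put
$$H=T=F_0,\qquad S(x,y)=F_1(x)-w,\qquad\psi=I,\qquad M\equiv\{0\}.$$
The map $F_0$ is a homeomorphism, and $H+\lambda T=(1+\lambda)F_0$ is onto for every $\lambda>0$. So (a)–(f) and (4.1) hold with $k=\gamma=1$, $r=\beta=\sigma=c$ and $\xi=\tau=0$. Problem 4.1 reads $F_0(x)+F_1(x)=w$, which has no solution. Hence (iii) fails. ∎

For example, a modulus equal to $t\log^\alpha(1/t)$ near $0$, with $\alpha\ge0$, guarantees solvability in the sense of (ii) exactly when $\alpha\le1$.

**Remark 4.7.** Theorem 4.5 contains [1, Theorem 4.7]. That theorem assumes (a)–(c), (e) and (f) with $r,\beta>0$, and that the modulus of smoothness satisfies $\rho_X(t)\le ct^2$. It also assumes that $\psi$ is $\delta$-Lipschitz, that $H$ is $s$-Lipschitz, that $S$ is Lipschitz in its two variables with constants $\rho$ and $\xi$, and that for some $\lambda>0$
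$$\sqrt{1-2k+64c\delta^2}+\frac{\gamma}{r+\lambda\beta}(s\delta+\lambda\rho+\lambda\tau\xi)<1. \tag{4.2}$$
For such data (g) holds, and (d) holds with $\sigma=-\gamma\rho/k$.

From $\rho_X(2)\ge1$ we get $c\ge1/4$. Also $\delta\ge k$ and $\gamma s\ge r$. So the square root in (4.2) is at least $1-k$, and (4.2) implies
$$kr+\lambda\gamma(\rho+\xi\tau)<k(r+\lambda\beta).$$
This says that $\gamma(\rho+\xi\tau)<k\beta$, which is (4.1).

Once $T$ is known to be onto, this Lipschitz special case also follows from the theorems of Nadler [12] or Arutyunov [3]. The new content of Theorems 4.5 and 4.6 is the sufficiency and the necessity of Osgood's condition.

**Remark 4.8.** Equality cannot be allowed in (4.1). On $X=\mathbb R$ take
$$\eta(x,x')=\gamma(x-x'),\quad H(x)=x,\quad T(x)=\beta x/\gamma,\quad\psi(x)=kx,\quad M(x)=\{\tau x\},$$
and $S(x,y)=\sigma kx/\gamma-\xi y+1$. Then (a)–(g) hold. If $\gamma\xi\tau=k(\beta+\sigma)$, then $S(x,\tau x)+T(\psi(x))=1$ for every $x$, so there is no solution.

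**Remark 4.9.** The necessity statement in Theorem 4.6 concerns the class of all kernels $\eta$ and all continuous $H$ allowed by (a)–(f). The counterexample is infinite-dimensional, and its operator $H$ is only shown to have modulus $\omega$. We do not claim that Osgood's condition is necessary for a fixed kernel, or when $H$ is required to be Lipschitz.
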